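# When Every User Is the Typical User: A Mobility Threshold for Equilibrium Content Placement in Device-to-Device Caching Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the mobility-aware D2D caching model of Song and Choi, a typical user optimizes its coded cache against a given distribution of neighboring caches. We ask how much traffic is offloaded when every user does so, that is, at an exact symmetric equilibrium. For a Poisson number of neighbors and any nonincreasing per-neighbor packet budget, the price of anarchy is determined within an additive constant of 3. We then study dense networks in which the number of packets per content grows faster than the mean number $a$ of neighbors. There, a sharp transition occurs at an explicit value $\mu^\star$ of the departure rate $\mu$. If $\mu<\mu^\star$, every equilibrium asymptotically achieves at least $1-1/e$ of the optimal offloading, and some equilibrium is asymptotically optimal. If $\mu>\mu^\star$, the price of anarchy is asymptotic to $(1-\mu^\star/\mu)a$, and even the best equilibrium can lose a factor of order $a$. A constant fraction of the optimum is recovered if only a prefix of each content may be cached.

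**Index Terms**

Mobility, D2D caching, Content placement, MDS codes, Nash equilibrium, Price of anarchy

## I. Introduction

Device-to-device (D2D) caching lets nearby users pool their memories, which reduces the load of a base station (BS) [2]. When users move, a neighbor may leave before it has sent all that it stores. Placements that account for mobility were optimized centrally in [3], [4]. Song and Choi [1] studied a decentralized alternative. A typical user meets a Poisson number of neighbors, each of which can send a limited number of coded packets during its stay, and the user minimizes the load caused by its own requests. Under high mobility, it stores parts of the most popular contents.

In [1], the distribution of the neighboring caches is an input. However, each neighbor is also a typical user and solves the same problem. The distribution is therefore consistent only if it is reproduced by the optimization, which makes it a symmetric equilibrium of a Poisson game [5]. This paper asks whether such a distribution retains the gain of pooling.

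The efficiency of equilibria has been studied in related settings. Vetta [6] bounded the price of anarchy of valid utility games by 2. Ma, Yeh, and Huang [7] extended this approach to caching on directed graphs without link congestion. For common request patterns and suitably overlapping paths, their bound depends on the longest path. A pricing game between a provider and mobile users was analyzed in [8]. Closest to our question, Collet and Korman [9] considered a fixed number of players who each choose one site. When only a sole visitor is rewarded, the symmetric equilibrium is the best symmetric strategy and achieves at least $1-1/e$ of the coordinated optimum. This corresponds to caching one whole content with unlimited links. When rewards ignore collisions, they observed a loss linear in the number of players. The constant $1-1/e$ also appears in other covering games [10], [11].

These results do not cover coded storage with limited links. With coding, a user chooses how much of each content to store, and equilibria need not be unique. With limited links, a packet can be fully useful to its owner and useless to everyone else. Moreover, each additional transmitter can slow the others down, so the offloaded traffic need not be monotone in the stored packets. Our contributions are the following.

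- For every nonincreasing packet budget, we give a formula for the price of anarchy of exact symmetric equilibria that is accurate within an additive constant of 3.
- For both access schemes of [1], we find the departure rate at which the price of anarchy changes from bounded to linear in dense networks with finely divided contents.
- In the same limit, with Zipf exponent $0<\gamma<1$ and a large library, we show that above this rate every equilibrium offloads only a constant multiple of what an isolated cache does. Making part of each content uncacheable restores the optimal order.

Sections II and III give the model and the problem. Section IV bounds the price of anarchy, and Section V treats dense networks. Section VI evaluates the threshold, and Section VII concludes.

## II. System Model

We use the model of [1] and allow arbitrary popularity.

### *A. D2D Caching*

There are $F$ contents, with request probabilities $f_1\ge\cdots\ge f_F>0$ common to all users. Each content has $L$ packets and is encoded with a maximum distance separable (MDS) code. Different users hold different coded packets, and any $L$ of them recover the content. A *placement* is a vector $(c_1,\dots,c_F)\in\{0,\dots,L\}^F$ with $\sum_i c_i\le M$. The memory size $M$ is an integer with $1\le M\le FL$.

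### *B. User Mobility and D2D Communication*

The number $N$ of available neighbors is Poisson with mean $a=\eta\lambda/\mu>0$. Here $\lambda$ is the arrival rate, $\mu$ is the departure rate, and $\eta$ is the probability of having enough energy to transmit. If $u\ge1$ neighbors hold at least one packet of the requested content, each can deliver at most $b(u)$ packets. In [1],

$$b(u)=\left\lfloor \frac{L}{\mu}R(u)\right\rfloor,\qquad R(u)=\begin{cases}\frac1u P_1\log(1+\tau)&\text{for orthogonal access,}\\ P_u\log(1+\tau)&\text{for non-orthogonal access,}\end{cases}\tag{1}$$

where $\tau$ is the SINR threshold. After a change of variables, the success probability in [1, Lemma 1] is

$$P_u=\int_0^1 e^{-\kappa v^{\alpha/2}}(1-h(v))^{u-1}dv,\qquad h(v)=\int_0^1\frac{\tau v^{\alpha/2}}{z^{\alpha/2}+\tau v^{\alpha/2}}\,dz.\tag{2}$$

Here $\alpha>2$ is the path-loss exponent, and $\kappa=\tau R_0^\alpha/\mathrm{SNR}$ for the D2D range $R_0$.

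In Sections III and IV, $b$ may be any nonincreasing function with nonnegative integer values and $b(1)\ge1$. We define the *neighborhood capacity* as

$$C=N\,b(N),$$

with $C=0$ if $N=0$.

## III. Problem Formulation

A *policy* $\pi$ is a distribution from which all users draw their placements independently. Let $X_i$ be the number of packets of content $i$ at the typical user, and let $X_i^k$ be the number at neighbor $k$. Let $u_i$ count the neighbors with $X_i^k>0$. The number of packets that the neighbors can deliver, and the expected offloading when the user stores $c$ packets, are

$$S_i=\sum_{k:\,X_i^k>0}\min\{X_i^k,b(u_i)\},\qquad U_i(c)=\mathbb E\min\{L,c+S_i\}.$$

The average offloading is $W(\pi)=\sum_i f_i\,\mathbb EU_i(X_i)$, and the average BS load is $L-W(\pi)$. Let $W^\star=\max_\pi W(\pi)$.

A *best response* to $\pi$ is a placement that maximizes $\sum_i f_iU_i(c_i)$. This is Problem P1 of [1]. We call $\pi$ an *equilibrium* if every placement in its support is a best response to $\pi$. For given $a$, $L$, and $b$, the price of anarchy and the price of stability are

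$$\mathrm{PoA}=\sup_{F,f,M}\ \sup_{\pi\text{ equilibrium}}\frac{W^\star}{W(\pi)},\qquad \mathrm{PoS}=\sup_{F,f,M}\ \inf_{\pi\text{ equilibrium}}\frac{W^\star}{W(\pi)}.$$

A policy is *rounded* if each $X_i$ takes one value or two consecutive values.

***Lemma 1:*** A rounded equilibrium always exists.

*Proof:* See Appendix A. □

The $j$-th packet of content $i$ has marginal value

$$f_i\,[U_i(j)-U_i(j-1)]=f_i\,\mathbb P[S_i\le L-j].\tag{3}$$

This value is nonincreasing in $j$. Hence the greedy algorithm of [1] finds an exact best response, as is classical for separable concave objectives [12].

The next lemma separates the contents. For a single content, we drop the index and write $m=\mathbb EX$ and $w=\mathbb EU(X)$. For $t>0$, we call $(X,t)$ *stable* if every value in the support of $X$ maximizes $U(c)-tc$ over $\{0,\dots,L\}$.

***Lemma 2:*** At an equilibrium, $\sum_i m_i=M$, and there is $\theta>0$ such that each pair $(X_i,t_i)$ with $t_i=\theta/f_i$ is stable.

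*Proof:* All values in (3) are positive, since $\mathbb P[N=0]>0$. Let $\theta$ be the $M$-th largest of them. A best response stores exactly $M$ packets, including all those of value above $\theta$ and none of value below $\theta$. □

To bound the optimum, define

$$H_y(x)=\max\Big\{\sum_i f_iz_i:\ 0\le z_i\le y,\ \sum_i z_i\le x\Big\}.$$

Under any policy, $w_i\le\min\{L,(1+a)m_i\}$. Thus, for every $\vartheta\ge0$,

$$W^\star\le H_L((1+a)M)\le\vartheta(1+a)M+L\sum_i(f_i-\vartheta)^+.\tag{4}$$

An isolated cache can offload $W_0=H_L(M)$. Since $U_i(c)\ge c$, every equilibrium has $W(\pi)\ge W_0$. In particular, $\mathrm{PoA}\le1+a$.

## IV. Price of Anarchy

If all users store exactly $c$ packets of a content, its expected offloading is

$$V_c=\mathbb E\min\{L,\ c+\min\{Nc,C\}\}.$$

Let $C_z$ be the neighborhood capacity when the mean number of neighbors is $z$. Define

$$\Gamma=(1+a)\max_{1\le c\le L}\frac{c\,\mathbb P[C\le L-c]}{V_c},\qquad \underline\Gamma=(1+a)\max_{1\le c\le L}\frac{c\,\inf_{0\le z\le a}\mathbb P[C_z\le L-c]}{V_c}.\tag{5}$$

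The definition of $\Gamma$ involves only deterministic placements. The main task is to show that randomized equilibria cannot be much worse.

Let $(X,t)$ be stable, and let $l$ and $r$ be the smallest and largest values in the support of $X$. Suppose $r\ge1$. Comparing $r$ with $r-1$ and $l$ with $l+1$ gives

$$\mathbb P[S<L-l]\le t\le\mathbb P[S\le L-r],\tag{6}$$

where the first inequality is trivial if $l=L$. Consequently,

$$\mathbb P[L-r<S<L-l]=0.\tag{7}$$

Thus randomization requires a gap in the distribution of $S$. When the budget is below $r$, a change in one neighbor's positive cache content is too small to move $S$ across this gap.

To state this precisely, let $n_0=\sup\{n\ge1:b(n)\ge r\}$, with $n_0=0$ if there is no such $n$. Call an integer $n$ *short* if $n>n_0$ and $nb(n)\le L-r$.

***Lemma 3:*** Let $(X,t)$ be stable with $r\ge1$.

1) For $n>n_0$, almost surely on $\{u=n\}$, we have $S\le L-r$ if and only if $n$ is short.
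2) If $l=0$, every integer larger than a short integer is short.
3) If $l=0$, $n\le n_0$, and $\mathbb P[u=n,\,S\le L-r]>0$, then $nr\le L-r$.

*Proof:* See Appendix B. □

*Proposition 1:* Every stable pair satisfies $a\,t\,m\le(\Gamma+2)\,w$.

*Proof:* See Appendix C. □

*Theorem 1:* For all $a$, $L$, and $b$ as in Section II,

$$\Gamma\le\mathrm{PoA}\le\Gamma+3\qquad\text{and}\qquad\mathrm{PoS}\ge\underline\Gamma.$$

If $ub(u)$ is nondecreasing, as it is for a constant budget, then both prices lie in $[\Gamma,\Gamma+3]$.

*Proof:* See Appendix D. □

The formula identifies the source of the loss. When $C\le L-c$, a user needs its own $c$ packets however much its neighbors store. All users then keep packets of the same popular content, although the links cannot carry them. A packet of a slightly less popular content could instead have served $1+a$ users on average.

When the neighbors can usually deliver a whole content, a sharper bound holds. Define

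$$\varepsilon=\mathbb E\big[(a+N)\,\mathbf 1\{N\ge1,\ C<L\}\big].\tag{8}$$

*Theorem 2:* Every equilibrium satisfies

$$W(\pi)\ge\frac{1-\zeta}{1+\varepsilon}\,H_L((1+a)M)\ge\frac{1-\zeta}{1+\varepsilon}\,W^\star\tag{9}$$

with $\zeta=1/e$. If $\pi$ is rounded and $L\ge a$, then (9) also holds with $\zeta=5/\sqrt a+ae^{-a/8}$, provided that this number is less than 1.

*Proof:* See Appendix E. □

In particular, if $ub(u)\ge L$ for all $u\ge1$, then $\mathrm{PoA}\le e/(e-1)$ at every density.

## V. Dense Network Regime

We now use the budgets in (1). By the *dense limit* we mean that $\mu,\tau,\alpha,\kappa$ are fixed, $a\to\infty$, and $L/a\to\infty$. The last condition makes the rounding in (1) negligible for typical values of $N$.

### *A. Critical Departure Rate*

***Lemma 4:*** The limit $\mu^\star=\lim_{u\to\infty}uR(u)$ exists and equals

$$\mu^\star=\begin{cases}P_1\log(1+\tau)&\text{for orthogonal access,}\\[1mm] \dfrac{\sin(2\pi/\alpha)}{2\pi/\alpha}\,\tau^{-2/\alpha}\log(1+\tau)&\text{for non-orthogonal access.}\end{cases}$$

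*Proof:* See Appendix F. The non-orthogonal case is a version of the known limit for capture probabilities [13]. □

We write $\sigma=\mu^\star/\mu$. This is the amount of data, measured in contents, that a large neighborhood can deliver during one stay.

*Theorem 3:* In the dense limit, the following hold for both access schemes.

1) If $\mu<\mu^\star$, then $\mathrm{PoS}\to1$ and $\limsup\mathrm{PoA}\le e/(e-1)$.
2) If $\mu>\mu^\star$, then $\mathrm{PoA}/a\to1-\mu^\star/\mu$ and $\liminf\mathrm{PoS}/a>0$.

For orthogonal access, moreover, $\mathrm{PoA}\to e/(e-1)$ if $\mu\le\mu^\star/2$, and $\mathrm{PoS}/a\to1-\mu^\star/\mu$ if $\mu>\mu^\star$.

*Proof:* See Appendix F. □

For $\mu>\mu^\star$, the proof shows that the maximizer in $\Gamma$ satisfies $c/L\to1-\sigma$. Each user thus stores the part of a popular content that its neighbors cannot deliver. This is the form of the high-mobility placement in [1, Theorems 1 and 2]. It is best for one user, but it attains the worst-case loss asymptotically when all users adopt it.

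### *B. Zipf Popularity*

The lower bounds in Theorem 1 use a specially chosen popularity and a small memory. The transition also occurs under the Zipf popularity of [1], with any number of contents' worth of memory.

*Theorem 4:* Let $f_i\propto i^{-\gamma}$ with fixed $0<\gamma<1$. Let $M=KL$ and $F\ge\lceil a\rceil K$, where the integer $K\ge1$ may vary. In the dense limit, for both access schemes, $W^\star=\Theta(a^{1-\gamma})W_0$, and every equilibrium satisfies

$$W(\pi)=\begin{cases}\Theta(a^{1-\gamma})\,W_0&\text{if }\mu<\mu^\star,\\ \Theta(1)\,W_0&\text{if }\mu>\mu^\star.\end{cases}$$

The implied constants do not depend on $K$, $F$, or $\pi$.

*Proof:* See Appendix G. □

Hence the optimal gain has the same order on both sides of $\mu^\star$, whereas the equilibrium gain stays bounded above $\mu^\star$.

### *C. Prefix Restriction*

Suppose that the BS encodes and distributes only the first $L'$ packets of each content, and always serves the remainder itself. Users still optimize their own caches. The resulting system is that of Section III, with $L'$ in place of $L$ and the same budget $b$.

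*Theorem 5:* Let $\mu>\mu^\star$, fix $0<\sigma'<\sigma$, and set $L'=\lfloor\sigma'L\rfloor$. Assume $M\le FL'$. Let $W'$ be the offloading at any equilibrium of the restricted system, and let $W^\star$ and $W_0$ refer to the original system. In the dense limit, uniformly in $F$, $f$, and $M$,

$$W'\ge\big(1-\tfrac1e-o(1)\big)\,\sigma'\,W^\star.\tag{10}$$

For orthogonal access, we also have

$$W'\ge\big(1-\tfrac1e-o(1)\big)\,\frac{\sigma'}{\sigma}\,(W^\star-W_0).\tag{11}$$

For rounded equilibria, the term $1/e$ can be omitted from both bounds.

*Proof:* See Appendix G. □

The restriction needs neither payments nor knowledge of the popularity. In the setting of Theorem 4, it raises the equilibrium offloading by a factor of order $a^{1-\gamma}$. In that setting, with orthogonal access and $\sigma'$ close to $\sigma$, rounded equilibria of the restricted system come arbitrarily close to the unrestricted optimum.

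### *D. Approximate Equilibria*

Our upper bounds concern exact equilibria, because they use the gap (7). This restriction cannot be removed.

*Proposition 2:* For orthogonal access and any fixed $\mu$, there are instances and policies in the dense limit with $W^\star/W(\pi)=\Omega(a)$, in which every placement in the support is within a factor $1+e^{-\Omega(a)}$ of a best response.

*Proof:* See Appendix H. □

Bounds obtained from smoothness [14] extend continuously to approximate equilibria. Such bounds therefore cannot give the constant price of anarchy in Theorem 3.

## VI. Numerical Results

We evaluate Lemma 4 for the parameters $\tau=5$ dB, $R_0=5$, and $\alpha=4$ of [1], with logarithms to base 2. In this case, $P_1=\sqrt{\pi/(4\kappa)}\,\mathrm{erf}(\sqrt\kappa)$. The entries below come from the formulas and involve no simulation.

| Access scheme | SNR | $\mu^\star$ | PoA in the dense limit for $\mu=1$ |
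|---|---|---|---|
| Orthogonal | 20 dB | 0.41 | about $0.59a$ |
| Orthogonal | 30 dB | 1.24 | at most $e/(e-1)$ |
| Orthogonal | 40 dB | 1.93 | at most $e/(e-1)$ |
| Non-orthogonal | any | 0.74 | about $0.26a$ |

More transmit power can move an orthogonal system across the threshold, but it does not change the non-orthogonal threshold. Figs. 2 and 3 of [1] use $a=0.5$, where $\mathrm{PoA}\le1.5$. Large losses arise only at higher densities.

## VII. Conclusion

We studied mobility-aware content placement when all users optimize their own caches. For exact symmetric equilibria, the price of anarchy is given within an additive constant by a formula in the neighborhood capacity. In the dense limit, it is bounded if the neighbors can deliver more than one content during a stay, and it is linear in their number if they can deliver less than one. In the latter case, a prefix restriction restores a constant fraction of the optimum. The behavior at $\mu=\mu^\star$ and the convergence of repeated cache updates remain open.

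## Appendix A: Proof of Lemma 1

Let $\mathcal P=\{x\in[0,L]^F:\sum_i x_i=M\}$. For $x\in\mathcal P$, let $X_i$ have mean $x_i$ and values in $\{\lfloor x_i\rfloor,\lceil x_i\rceil\}$. Let $U_i^x$ be the resulting function $U_i$, interpolated linearly between integers. It is concave by (3), and it depends continuously on $x$.

The map $x\mapsto\arg\max_{y\in\mathcal P}\sum_i f_iU_i^x(y_i)$ has nonempty convex values and a closed graph. By Kakutani's theorem, it has a fixed point $x$.

The polytope $\{y\in\mathcal P:\lfloor x_i\rfloor\le y_i\le\lceil x_i\rceil\ \forall i\}$ has integer vertices. Indeed, a vertex has at most one fractional coordinate, and $M$ is an integer. Let $\pi$ be a distribution on these vertices with mean $x$. Its marginals are the $X_i$ above. The objective is affine on this polytope and is maximized over $\mathcal P$ at $x$. Hence every vertex in the support of $\pi$ is also a maximizer. Since best responses fill the memory, $\pi$ is an equilibrium.

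## Appendix B: Proof of Lemma 3

Let $x_1,\dots,x_n$ be positive values in the support of $X$ with $\sum_k\min\{x_k,b(n)\}\le L-r$. We claim that, if $n>n_0$ or $l=0$, then

$$n\min\{r,b(n)\}\le L-r.\tag{B.1}$$

This is immediate if $l=r$. Otherwise, replace the entries by $r$, one at a time. Every tuple so obtained has positive probability, so by (7) its delivered sum is not in $(L-r,L-l)$.

Each replacement increases the sum by less than $r-l$. For $n>n_0$, the increase is at most $(b(n)-l)^+<r-l$. For $l=0$, it is at most $r-1$. Thus the sum never exceeds $L-r$, which proves (B.1).

Statement 3 follows from (B.1), the case $n=0$ being trivial. Statement 1 follows from (B.1) and $S\le ub(u)$.

For statement 2, let $n$ be short. Then $(n+1)b(n+1)\le nb(n)+b(n)<L$. The left side is a possible value of $S$, attained when there are $n+1$ neighbors and all store $r$ packets. By (7) with $l=0$, it is at most $L-r$. Hence $n+1$ is short.

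We also record a consequence. We have $u=N$ if $l\ge1$, and $u\le N$ always. Together with statement 2, this gives

$$\mathbb P[u+j\text{ is short}]\le\mathbb P[N+j\text{ is short}],\qquad j=0,1.\tag{B.2}$$

## Appendix C: Proof of Proposition 1

The case $r=0$ is trivial, so let $r\ge1$. By (6) and Lemma 3,

$$t\le\mathbb P[u\text{ is short}]+\mathbb P[u\le n_0,\ S\le L-r].\tag{C.1}$$

*1) The first term:* We first show that

$$w\ge\frac mr\,V_r.\tag{C.2}$$

Condition on $N=n$, and put $d=\min\{r,b(n)\}$, with $d=0$ if $n=0$. Since $b$ is nonincreasing and $X^k\le r$,

$$X+S\ge Z:=X+\frac dr\sum_{k=1}^nX^k.$$

The variable $Z$ lies in $[0,z]$, where $z=r+nd$, and has mean $zm/r$. By concavity, $\min\{L,Z\}\ge(Z/z)\min\{L,z\}$. Taking expectations proves (C.2).

If $N$ is short, then $C\le L-r$. Hence (B.2) and (C.2) give

$$am\,\mathbb P[u\text{ is short}]\le\frac{a\,r\,\mathbb P[C\le L-r]}{V_r}\,w\le\Gamma w.\tag{C.3}$$

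*2) The second term:* Let $Y_1,Y_2,\dots$ be independent, with the law of $X$ conditioned on $X>0$. Put

$$T_n=Y_1+\dots+Y_n,\qquad \beta_n=\mathbb P[T_n\le L-r],\qquad p_n=\mathbb P[u=n].$$

Given $u=n\le n_0$, the variable $S$ has the law of $T_n$. By symmetry and $Y_{n+1}\le r$,

$$\mathbb E\min\{L,T_{n+1}\}\ge(n+1)\,\mathbb E[Y_{n+1};\,T_{n+1}\le L]\ge(n+1)\beta_n\,\mathbb EY_1.\tag{C.4}$$

Since $u$ is Poisson with mean $a\,\mathbb P[X>0]$, we have $am\,p_n=(n+1)p_{n+1}\mathbb EY_1$. Therefore,

$$am\,p_n\beta_n\le p_{n+1}\,\mathbb E\min\{L,T_{n+1}\}.\tag{C.5}$$

Let $\Delta=am\,p_{n_0}\beta_{n_0}$, with $\Delta=0$ if $n_0=\infty$. Summing (C.5) over $n<n_0$ yields

$$am\,\mathbb P[u\le n_0,\ S\le L-r]\le\mathbb E[\min\{L,S\};\,u\le n_0]+\Delta.\tag{C.6}$$

The expectation on the right is at most $w$. By (C.1) and (C.3), the proposition holds whenever $\Delta\le w$. We may assume $\Delta>0$, and we distinguish three cases.

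*Case 1 ($l\ge1$):* Here $u=N$ and $\mathbb EY_1=m$. Given $N=n_0$, the mean offloading is at least $(n_0+1)m\beta_{n_0}$ by (C.4). Given any other value of $N$, it is at least $m$. Hence

$$w\ge m\beta_{n_0}(1+n_0p_{n_0}).$$

Furthermore, $(a-n)p_n\le1$ for every $n$. Indeed, if $n<a$, there are more than $a-n$ integers $j$ with $n\le j\le a$, and each has $p_j\ge p_n$. Thus $1+n_0p_{n_0}\ge ap_{n_0}$, and $\Delta\le w$.

*Case 2 ($l=0$ and $n_0+1$ is not short):* By Lemma 3 and (7), $S\ge L$ on $\{u=n_0+1\}$. So (C.5) gives $\Delta\le Lp_{n_0+1}\le w$.

*Case 3 ($l=0$ and $n_0+1$ is short):* Since $\beta_{n_0}>0$, Lemma 3 shows that $n_0r\le L-r$ and that every $n>n_0$ is short. Thus $\min\{Nr,C\}\le L-r$ always. It follows from (3) that the constant variable $r$, with price 1, is a stable pair. The proposition has already been proved for pairs with $l\ge1$, so $ar\le(\Gamma+2)V_r$. Using $t\le1$ and (C.2), we obtain

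$$atm\le\frac{ar}{V_r}\,w\le(\Gamma+2)w.$$

## Appendix D: Proof of Theorem 1

*1) Upper bound:* For a stable pair, comparison with $c=0$ and $c=L$ gives $w-tm\ge L(1-t)^+$. Apply (4) with $\vartheta=\theta$, and use Lemma 2 and Proposition 1:

$$W^\star\le\sum_i f_i\big[(1+a)t_im_i+L(1-t_i)^+\big]\le\sum_i f_i\,[w_i+at_im_i]\le(\Gamma+3)W(\pi).$$

*2) Lower bounds:* Fix $c$ and set $M=c$. Give weight 1 to content 1 and weight $s\in(0,1]$ to each other content. We omit the normalization of the weights, since it does not affect ratios.

Consider the policy that stores one packet of each of $M$ contents chosen uniformly from $\{2,\dots,F\}$. Let $q=M/(F-1)$. At least one packet of such a content is offloaded if the user holds one, or if exactly one neighbor does. Therefore,

$$W^\star\ge s(F-1)\big[q+(1-q)aqe^{-aq}\big]\longrightarrow(1+a)sM\quad\text{as }F\to\infty.\tag{D.1}$$

Now let all users store $c$ packets of content 1, which gives offloading $V_c$. Since $S_1\le C$, each stored packet has marginal value at least $\mathbb P[C\le L-c]$. A packet of another content has value at most $s$. So this policy is an equilibrium whenever $s\le\mathbb P[C\le L-c]$. Hence $\mathrm{PoA}\ge\Gamma$.

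Under an arbitrary policy, $S_1\le u_1b(u_1)$, and $u_1$ is Poisson with mean at most $a$. If $s<\inf_{z\le a}\mathbb P[C_z\le L-c]$, the same placement is therefore the unique best response to every policy. The equilibrium is then unique. Letting $s$ increase to this bound proves $\mathrm{PoS}\ge\underline\Gamma$.

Finally, if $ub(u)$ is nondecreasing, the infimum in (5) is attained at $z=a$, so $\underline\Gamma=\Gamma$.

## Appendix E: Proof of Theorem 2

We prove that each stable pair of the equilibrium satisfies

$$(1+a)tm+L(1-\zeta-t)^+\le w+\varepsilon m.\tag{E.1}$$

Since $m\le w$, the theorem then follows from (4) with $\vartheta=\theta/(1-\zeta)$. If $r=0$, then $S=0$ and $t\ge1$, so (E.1) is trivial. Let $r\ge1$.

By (6), there is a function $\phi$ of $S$ with

$$\mathbf 1\{S<L-l\}\le\phi\le\mathbf 1\{S\le L-r\},\qquad\mathbb E\phi=t.$$

For $l<r$, the two indicators agree almost surely. For $l=r$, we choose the value of $\phi$ at $S=L-r$ to obtain mean $t$. In both cases, $\min\{L,X+S\}=(1-\phi)L+\phi(X+S)$ almost surely. Since $X$ is independent of $S$,

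$$w=(1-t)L+(1+a)tm-D,\qquad D:=\mathbb E[(am-S)\phi].$$

So (E.1) is equivalent to

$$D\le L\min\{1-t,\zeta\}+\varepsilon m.\tag{E.2}$$

Let $D_0=\mathbb E[(am-S)\phi;\,u\le n_0]$. By Lemma 3 and (B.2),

$$D\le D_0+am\,\mathbb P[N\text{ is short}].\tag{E.3}$$

A short $N$ satisfies $N\ge1$ and $C<L$. Hence $\mathbb E[a+N;\,N\text{ is short}]\le\varepsilon$.

*1) The bound with $1-t$:* From (C.6) and $\min\{L,S\}\le\phi S+(1-\phi)L$, we get

$$D_0\le L\,\mathbb E[1-\phi;\,u\le n_0]+\Delta.$$

If $n_0=\infty$, then $\Delta=0$. If $n_0+1$ is not short, then $\phi=0$ on $\{u=n_0+1\}$, and (C.5) gives $\Delta\le L\,\mathbb E[1-\phi;\,u=n_0+1]$. If $n_0+1$ is short, then (B.2) gives

$$\Delta\le am\,\mathbb P[N+1\text{ is short}]=m\,\mathbb E[N;\,N\text{ is short}].$$

In every case, (E.3) yields $D\le L(1-t)+\varepsilon m$.

*2) The bound with $\zeta=1/e$:* Let $T=\sum_{k=1}^NX^k$. On $\{u\le n_0\}$ we have $S=T$, so

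$$D_0\le\Psi:=\mathbb E[(am-T)^+;\,T\le L-r].$$

By (E.3), it suffices to show $\Psi\le\zeta L$.

Let $T^{(z)}$ be the sum of a Poisson($z$) number of independent copies of $X$, and put $g(z)=\mathbb E(L-T^{(z)})^+$. The inequality $(1-\sum_k x_k)^+\le\prod_k(1-x_k)$, valid for $x_k\in[0,1]$, gives

$$g(z)\le Le^{-zm/L}.$$

If $am\le L$, then $(am-T)^+\le(am/L)(L-T)^+$. Hence $\Psi\le am\,e^{-am/L}\le L/e$.

Suppose $am>L$. Differentiating the Poisson weights gives, for $z\le a$,

$$-g'(z)=\mathbb E\big[(L-T^{(z)})^+-(L-T^{(z)}-X)^+\big]\ge m\,\mathbb P[T^{(z)}\le L-r]\ge m\,\mathbb P[T\le L-r].$$

Integrating from $L/m$ to $a$, we obtain

$$\Psi\le g(a)+(am-L)\,\mathbb P[T\le L-r]\le g(L/m)\le L/e.$$

*3) Rounded equilibria:* Now let $r\le l+1$ and $L\ge a$. Then $\operatorname{Var}T=a\,\mathbb EX^2\le am(m+1)$. If $am\le4L$,

$$\Psi\le\sqrt{\operatorname{Var}T}\le\sqrt{4L(4L/a+1)}\le5L/\sqrt a.$$

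If $am>4L$, then $m>4$ and $l\ge m/2$. Thus $T\le L$ implies $N<a/2$, and the Chernoff bound gives $\Psi\le aLe^{-a/8}$. This proves (E.2) for both choices of $\zeta$.

## Appendix F: Proofs of Lemma 4 and Theorem 3

*1) Lemma 4:* The orthogonal case is immediate. For the other case, (2) gives $h(v)/v=\int_0^{1/v}\tau/(s^{\alpha/2}+\tau)\,ds$. This is at least $h(1)$, and as $v\to0$ it tends to

$$I=\tau^{2/\alpha}\frac{2\pi/\alpha}{\sin(2\pi/\alpha)}.$$

Substitute $v=s/u$ in $uP_u$. The integrand tends to $e^{-Is}$ and is at most $e^{-h(1)s/2}$ for $u\ge2$. By dominated convergence, $uP_u\to1/I$.

*2) Concentration of the capacity:* By (1), $nb(n)/L$ differs from $nR(n)/\mu$ by at most $n/L$. So $nb(n)/L\to\sigma$ uniformly for $n\in[a/2,2a]$. Poisson tail bounds give $\mathbb E[a+N;\,N\notin[a/2,2a]]\to0$. Hence $C/L\to\sigma$ in probability, and

$$\mathbb E[a+N;\,C<xL]\to0\quad\text{for every fixed }x<\sigma.\tag{F.1}$$

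*3) The case $\sigma>1$:* By (F.1), $\varepsilon\to0$. Statement 1 follows from Theorem 2 and Lemma 1.

For tightness, take orthogonal access with $\sigma\ge2$. Let $F=\lceil a\rceil$, $f_i=1/F$, and $M=L$. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, the number $ub(u)=u\lfloor\sigma L/u\rfloor$ is either 0 or at least $L$.

Let each user store $L$ packets of one uniformly chosen content. Then $S_i$ is either 0 or at least $L$, so all values in (3) are equal. The policy is an equilibrium, and

$$W(\pi)/L\le1-(1-1/F)e^{-a/F}\to1-1/e.$$

Storing $\lfloor L/F\rfloor$ packets of every content instead gives $S_i/L=\min\{N\lfloor L/F\rfloor,C\}/L\to1$ in probability. Thus $W^\star/L\to1$.

*4) The price of anarchy for $\sigma<1$:* By Theorem 1, it suffices to show $\Gamma/(1+a)\to1-\sigma$. Taking $c=\lfloor xL\rfloor$ with $0<x<1-\sigma$ and using $V_c\le L$ gives a lower limit of at least $x$.

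For the upper limit, take maximizers $c$ and a subsequence along which $c/L\to x$.

- If $x=0$, then $V_c/c\ge\mathbb E\min\{L/c,N,C/c\}\to\infty$.
- If $0<x\le1-\sigma$, then $c/V_c\to x/(x+\sigma)\le1-\sigma$, with equality only at $x=1-\sigma$.
- If $x>1-\sigma$, then $\mathbb P[C\le L-c]\to0$, while $c\le V_c$.

This proves the limit.

*5) The price of stability for $\sigma<1$:* Choose $\bar\sigma<1$ and $u_0$ such that $uR(u)/\mu\le\bar\sigma$ for all $u\ge u_0$. Put $\bar c=L-\lfloor\bar\sigma L\rfloor$.

Let $\chi$ be the infimum, over $z\ge0$, of the probability that a Poisson($z$) variable is 0 or at least $u_0$. This probability is positive and continuous in $z$, and it tends to 1 as $z\to\infty$. Hence $\chi>0$, and

$$\mathbb P[C_z\le L-\bar c]\ge\chi\quad\text{for all }z\ge0.\tag{F.2}$$

Theorem 1 gives $\mathrm{PoS}\ge(1+a)(1-\bar\sigma)\chi$. For orthogonal access, we may take $\bar\sigma=\sigma$ and $u_0=1$, so that $\chi=1$. This matches the upper bound $\mathrm{PoS}\le\mathrm{PoA}$.

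## Appendix G: Proofs of Theorems 4 and 5

*1) Theorem 4:* We use $\sum_{i\le n}i^{-\gamma}=\Theta(n^{1-\gamma})$ and $W_0=L\sum_{i\le K}f_i$. The first inequality in (4) gives $W^\star=O(a^{1-\gamma})W_0$.

Conversely, let each user store $K$ whole contents, chosen uniformly from the first $\lceil a\rceil K$. For each of these contents, $\mathbb P[u_i=1]\to1/e$. A single holder delivers $\min\{L,b(1)\}=\Theta(L)$ packets. Hence $W^\star=\Omega(a^{1-\gamma})W_0$. The claim for $\mu<\mu^\star$ now follows from Theorem 3.

For $\mu>\mu^\star$, let $k=\lceil K/(1-\bar\sigma)\rceil$, which is at most $F$ for large $a$. By (F.2), under any policy, the first $\bar c$ packets of each of the first $k$ contents have marginal value at least $\chi f_k$. There are $k\bar c\ge M$ such packets. So no best response stores a content $j$ with $f_j<\chi f_k$. At an equilibrium, therefore,

$$W_0\le W(\pi)\le L\sum_{j\le k\chi^{-1/\gamma}}f_j=O(W_0).$$

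*2) Theorem 5:* By (F.1), the quantity (8) for the restricted system tends to 0. Theorem 2 gives

$$W'\ge(1-\zeta-o(1))\,H_{L'}((1+a)M),$$

where $\zeta=1/e$ in general and $\zeta=o(1)$ for rounded equilibria. Scaling the variables in the definition of $H$ shows that $H_{L'}(x)\ge(L'/y)H_y(x)$ for $y\ge L'$. With $y=L$ and (4), this proves (10).

Under orthogonal access, every policy has $S_i\le\sigma L$. Hence $w_i\le m_i+\min\{\sigma L,am_i\}$, and

$$W^\star\le W_0+H_{\sigma L}(aM).$$

The scaling inequality with $y=\sigma L$ proves (11).

## Appendix H: Proof of Proposition 2

Take uniform popularity, $K=\lceil8\sigma\rceil$, $c=\lfloor L/2\rfloor$, and $M=c+K-1$. Each user stores $c$ packets of one content chosen uniformly from the first $K$, and one packet of each of the other $K-1$.

For $i\le K$, let $B_i$ count the neighbors with $c$ packets of content $i$. Except with probability $e^{-\Omega(a)}$, we have $1\le N\le2a$ and $B_i\le2N/K$. Since $u_i=N$, on this event and for large $a$,

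$$S_i\le N+B_i\,\sigma L/N\le2a+L/4\le L/2.$$

By (3), each stored packet has marginal value at least $(1-e^{-\Omega(a)})/F$. No packet has value above $1/F$. Hence every placement in the support is within a factor $1+e^{-\Omega(a)}$ of a best response.

On the other hand, $W(\pi)\le KL/F$. For sufficiently large $F$, the policy used in (D.1) gives $W^\star\ge aM/F$. The ratio is at least $aM/(KL)=\Omega(a)$.
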